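# A Sharp Stable Rank Law for Deep Networks on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable rank normalization (Sanyal, Torr and Dokania, 2020) controls two quantities in every layer of a neural network: a) the spectral norm and b) the stable rank. We determine what this control guarantees, including the leading constant, in a high-dimensional regime. The inputs are Gaussian with total variance at most one, apart from a weak low-dimensional signal that carries the binary label. Their dimension and effective dimension are within a factor $n^c$ of the sample size $n$, where $c>0$ is a small absolute constant. The stable ranks of the layers after the first sum to at most $n^c$. Widths, biases and coordinatewise 1-Lipschitz activations are arbitrary.

In this regime, with high probability, the generalization gap for bounded 1-Lipschitz losses is at most
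$$\prod_i\|W_i\|_2\sqrt{\operatorname{srank}(W_1)/n}+o(1).$$
Fitting $n$ random labels therefore requires $\operatorname{srank}(W_1)\prod_i\|W_i\|_2^2\ge(1-o(1))n$. We construct ReLU networks showing that the constant one is optimal, and that the law fails if the later stable ranks are unrestricted. The proof rests on a new matrix version of a consequence of Gordon's comparison theorem. This also gives the exact asymptotic Wasserstein radius of the $m$-dimensional projections of a Gaussian point cloud, for every fixed $m$.

## 1 Introduction

Sanyal et al. (2020) introduced stable rank normalization (SRN), which rescales every weight matrix to unit spectral norm and caps its stable rank. Their motivation was the expression
$$\sqrt{\frac1n\prod_{i=1}^L\|W_i\|_2^2\sum_{i=1}^L\operatorname{srank}(W_i)},\tag{1}$$
extracted from the margin bounds of Bartlett et al. (2017) and Neyshabur et al. (2018). They found that SRN networks memorize random labels less readily than spectrally normalized ones. However, those bounds contain further factors that grow with the width. It is therefore natural to ask whether (1) itself bounds the generalization gap on high-dimensional data, and how many random labels a network of given stable rank can fit.

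We answer both questions for high-dimensional Gaussian data, provided the stable ranks of the later layers sum to at most a small power of $n$. Up to a vanishing error, (1) is then a valid bound with constant one, and only the first term of its sum is needed. The quantity that measures capacity is
$$\mathcal C(f)=\operatorname{srank}(W_1)\prod_{i=1}^L\|W_i\|_2^2 .\tag{2}$$
Memorizing $n$ random labels costs at least $(1-o(1))n$ units of $\mathcal C$. When $n$ is a large multiple of the dimension, $n$ units suffice to fit them with small error.

**Contributions**

- A width-free generalization bound with optimal constant in this regime (Theorem 1). The product of the later spectral norms can be replaced by the true Lipschitz constant of those layers, as long as the two differ by a factor of at most $n^c$.
- A law of robustness in which the stable rank replaces the number of neurons (Corollary 4), with constructions showing that its constant is optimal and that a restriction on the later layers is necessary (Theorem 5).
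- A Gaussian comparison inequality for matrix-valued projections (Theorem 2).

## 2 Background and Intuitions

**Neural Networks.** A network of depth $L\ge2$ is a function
$$f(x)=W_L\phi_{L-1}(\cdots\phi_1(W_1x+b_1)\cdots)+b_L$$
from $\mathbb R^d$ to $\mathbb R$, with nonzero weight matrices. Each $\phi_i$ acts coordinatewise by 1-Lipschitz functions, which may differ between neurons. We place no bound on the widths or the biases.

**Stable Rank.** The stable rank is $\operatorname{srank}(W)=\|W\|_F^2/\|W\|_2^2\ge1$. Thus $\sqrt{\mathcal C(f)}=\|W_1\|_F\prod_{i\ge2}\|W_i\|_2$. Inner products of matrices are Frobenius inner products.

**Lipschitz Constant.** Write $f(x)=f_{\ge2}(\phi_1(W_1x+b_1))$, where $f_{\ge2}$ consists of layers $2,\dots,L$. Its global Euclidean Lipschitz constant satisfies $\operatorname{Lip}(f_{\ge2})\le\prod_{i\ge2}\|W_i\|_2$.

**Data and Loss.** A *loss* is a function $\ell:\{\pm1\}\times\mathbb R\to[0,2]$ that is 1-Lipschitz in its second argument. We write $\mathcal L(f)=\mathbb E\,\ell(y,f(x))$, and $\widehat{\mathcal L}(f)$ for the average over $n$ i.i.d. examples.

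**Definition 2.1.** A distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ is *$(n,R)$-Gaussian* if $x=s+\xi$, where

- $\xi\sim\mathcal N(0,\Sigma)$ is independent of $(s,y)$, with $\operatorname{tr}\Sigma\le1$, $\|\Sigma\|_2\le R/n$ and $d\le Rn$;
- $s$ lies in a fixed subspace of dimension at most $R$, and $\Pr(\|s\|^2>R/n)\le1/R$.

The joint law of $(s,y)$ is otherwise arbitrary. The basic example is $x\sim\mathcal N(0,I_d/d)$ with independent labels and $n/R\le d\le Rn$. When $n\asymp d$ and $R\to\infty$, the labels may also depend on any fixed number of directions of $x$. Gaussian mixtures with a fixed number of means of norm $O(d^{-1/2})$ are then covered as well.

**Gaussian Concentration.** We use two standard facts. A $\sigma$-Lipschitz function $X$ of a standard Gaussian vector satisfies
$$\log\mathbb E e^{\theta(X-\mathbb EX)}\le\theta^2\sigma^2/2 .\tag{3}$$
A standard Gaussian $n\times d$ matrix has spectral norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

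## 3 Why a New Bound?

**Distribution-free bounds do not give (1).** Consider unit spectral norms, stable ranks $r_i$ and margin $\gamma$.

- With one hidden layer, the sample complexity is at most $r_1/\gamma^2$ up to constants and logarithms (Golowich et al., 2018; Vardi et al., 2022).
- For deeper networks, the bound of Neyshabur et al. (2018) is proportional to the width. That of Daniely and Granot (2019) also depends on the width and needs smooth activations.
- Hsu et al. (2021) removed the polynomial dependence on width by sampling neurons. Shamir (2026) recently obtained the width-free bound $\widetilde O(\gamma^{-4}\sum_i r_ir_{i+1})$.

These results hold for all bounded inputs. In our narrower setting, at most $(1+o(1))r_1/\gamma^2$ random labels can be fitted.

**Parameter counts ignore the stable rank.** Bubeck et al. (2021) conjectured that a two-layer network with $k$ neurons needs Lipschitz constant of order $\sqrt{n/k}$ to fit random labels; see Shmalo (2026) for recent progress. For isoperimetric data, Bubeck and Sellke (2021) proved a lower bound of order $\sqrt{nd/p}$, up to logarithms, for models with $p$ polynomially bounded parameters. This says nothing about very wide networks.

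Our law replaces $k$ by $\operatorname{srank}(W_1)$ and holds for deep networks. It concerns an upper bound on the Lipschitz constant of $f$, so neither law implies the other.

**Gordon's theorem handles one direction.** Zhou et al. (2022) obtained sharp constants for generalized linear models on Gaussian data from the comparison theorem of Gordon (1985). That theorem concerns a Gaussian matrix applied to a single vector, whereas a first layer applies the same data matrix to many vectors. Akhtiamov et al. (2024) allow several vectors, each with its own independent matrix.

The closest work to ours is that of Montanari and Zhou (2022), who study $m$-dimensional projections of Gaussian data and apply them to two-layer networks of fixed width. They find the Wasserstein radius of these projections exactly for $m=1$, and up to a multiplicative factor for $m\ge2$.

## 4 The Stable Rank Law

**The Problem Statement.** We seek the smallest constant $K$ such that $K\sqrt{\mathcal C(f)/n}+o(1)$ bounds the generalization gap, simultaneously for all networks whose later layers have small stable rank.

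**The Solution.** The answer is $K=1$. The upper bound below is proved in Appendix A.1, and its optimality is shown in Section 5.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $R=n^c$, and draw $n$ examples from an $(n,R)$-Gaussian distribution. With probability at least $1-Ce^{-\sqrt n}$, every loss and every network with $\sum_{i\ge2}\operatorname{srank}(W_i)\le R$ satisfy*
$$|\mathcal L(f)-\widehat{\mathcal L}(f)|\le\frac{\kappa\,\|W_1\|_F}{\sqrt n}+\frac CR\le\sqrt{\frac{\mathcal C(f)}n}+\frac CR,$$
*where $\kappa=\max\{\operatorname{Lip}(f_{\ge2}),\,R^{-1}\prod_{i\ge2}\|W_i\|_2\}$.*

Intuitively, a first layer chosen after seeing the data can displace the points $W_1x_i$ from a typical sample by at most $\|W_1\|_F/\sqrt n$ in root mean square. The later layers have too few effective degrees of freedom to fit the sample. They can only magnify this displacement by their Lipschitz constant.

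**A Comparison Inequality for Matrices.** The first half of this intuition is our main technical result. For a finite set $\mathcal T\subset\mathbb R^{D\times m}$ and a standard Gaussian $\Gamma\in\mathbb R^{D\times m}$, define
$$w(\mathcal T)=\max_{P\in\mathbb R^{m\times m},\ \|P\|_F\le1}\ \mathbb E\max_{A\in\mathcal T}\langle\Gamma,AP\rangle .$$
For $m=1$ this is the Gaussian width. For larger $m$ it can be smaller than the Gaussian width by a factor $\sqrt m$.

**Theorem 2.** *Let $\mathcal T\subset\mathbb R^{D\times m}$ be finite, with $A^\top A=S$ for all $A\in\mathcal T$. Let $\Phi:\mathbb R^{n\times m}\to\mathbb R$ be 1-Lipschitz in Frobenius norm. For standard Gaussian matrices $Z\in\mathbb R^{n\times D}$ and $G\in\mathbb R^{n\times m}$,*
$$\mathbb E\max_{A\in\mathcal T}\Phi(ZA)\le\mathbb E\,\Phi(GS^{1/2})+w(\mathcal T)+17\sqrt{\operatorname{tr}S}\,\big(m\log|\mathcal T|\big)^{3/8}.$$

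No convexity is assumed. For $m=1$, an inequality of this kind follows from Gordon's theorem. For $m\ge2$, Gaussian interpolation produces a term involving the antisymmetric part of $A^\top A'$, and this term has no definite sign.

In vector spin glasses, Panchenko (2018) showed that such overlap matrices become asymptotically symmetric after a perturbation. Our Lemma 6 gives a direct quantitative bound, using the fact that an antisymmetric matrix applied to a gradient gives a divergence-free field. The rest of the proof (Appendix A.2) uses fractional moments as in Guerra (2003), and obtains concentration at a maximizing external field as in Mourrat (2021).

A simple example shows that the coefficient of $w(\mathcal T)$ is exact. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

**Corollary 3.** *Fix $m$, and let $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ be independent, with $n,d\to\infty$ and $n/d\to\alpha\in(0,\infty)$. Then, in probability,*
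$$\sup_{V^\top V=I_m}\mathsf W_2\Big(\frac1n\sum_i\delta_{V^\top z_i},\ \mathcal N(0,I_m)\Big)\longrightarrow\sqrt{m/\alpha}.$$

## 5 Shattering Random Labels

We now turn to the shattering experiment of Zhang et al. (2017). In this section $x_i\sim\mathcal N(0,I_d/d)$, and the labels are independent uniform signs.

**The Cost of Memorization.** The ramp loss $\ell(y,t)=\min\{2,(1-yt)_+\}$ satisfies $\ell(1,t)+\ell(-1,t)=2$. Hence $\mathcal L(f)=1$ for every $f$, and Theorem 1 immediately gives the following.

**Corollary 4.** *Let $n^{1-c}\le d\le n^{1+c}$. With probability at least $1-Ce^{-\sqrt n}$, every network with $\sum_{i\ge2}\operatorname{srank}(W_i)\le n^c$ satisfies, for the ramp loss,*
$$\prod_i\|W_i\|_2\ \ge\ \big(1-\widehat{\mathcal L}(f)-Cn^{-c}\big)\sqrt{\frac n{\operatorname{srank}(W_1)}} .$$
*In particular, if such a network has unit spectral norms and fits all labels with margin $\gamma$, then $n\le(1+o(1))\operatorname{srank}(W_1)/\gamma^2$.*

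The last claim follows by applying the first to $f/\gamma$.

**Optimality.** The next result is proved in Appendix A.4.

**Theorem 5.**

*a) For every $\varepsilon>0$ and every sufficiently large integer $\alpha$, there is a ReLU architecture, with depth and hidden widths depending only on $\varepsilon$ and $\alpha$, that has the following property. For $n=\alpha d\to\infty$, with probability tending to one, some network with this architecture satisfies*
$$\mathcal C(f)\le n\qquad\text{and}\qquad\frac1n\sum_i|f(x_i)-y_i|\le\varepsilon .$$

*b) Let $n\to\infty$ and $d\ge\lceil3\log_2n\rceil$. With probability tending to one, some ReLU network of depth four fits all but $o(n)$ labels exactly, with $\operatorname{srank}(W_1)=O(\log n)$ and $\mathcal C(f)=O(d\log^8n)$.*

The networks in a) have ramp loss at most $\varepsilon$. So the constant one cannot be improved in Theorem 1 or in Corollary 4.

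For $d=\lceil n^{1-c}\rceil$, the networks in b) memorize with $\mathcal C(f)=o(n)$. Thus the later stable ranks must be restricted, although they do not appear in the leading term. Controlling only their spectral norms is insufficient.

## 6 Conclusion

On high-dimensional Gaussian data, and with later layers of small stable rank, the squared product of spectral norms times the first stable rank controls generalization and memorization with the optimal constant one.

The result has two main limitations. The exponent $c$ is small, and we have not optimized it. The proof also uses Gaussianity in an essential way. We do not know the sharp law when the later stable ranks are comparable to $d$, or when the data are only assumed to be isoperimetric.

## A Technical Proofs

Appendix A.1 deduces Theorem 1 from Theorem 2, which is proved in Appendix A.2. The auxiliary lemmas are in Appendix A.5.

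A coordinatewise map is called *centered* if its components are 1-Lipschitz and vanish at zero. This property is preserved by $\psi\mapsto a\psi(\cdot/a)$ for $a>0$. The constants $C$ and the exponents in $R^{O(1)}$ are absolute, and the exponents do not depend on $c$.

### A.1 Proof for the Stable Rank Law (Main Theorem)

By enlarging $C$, we may assume that $n$ and $R$ are large. Put $m=\lceil10R^{10}\rceil$.

**Step 1: the data.** Replace $s$ by $0$ whenever $\|s\|^2>R/n$. By Hoeffding's inequality, outside an event of probability $e^{-2n/R^2}$ this changes every $\mathcal L(f)$ and $\widehat{\mathcal L}(f)$ by at most $4/R$. So assume $\|s\|^2\le R/n$.

Let the $\xi_i$ be the rows of $Z\Sigma^{1/2}$, and let $Z'$ be an independent standard Gaussian $n\times m$ matrix. Except with probability $2e^{-n/2}$, we have $\|Z\|_2\le3\sqrt{Rn}$ and $\|Z'\|_2\le3\sqrt n$. Let $\mu$ be the average of the population and empirical distributions. On this event, every matrix $M$ satisfies
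$$\|Mx\|_{L^2(\mu)}\le CR\,\|M\|_F/\sqrt n .\tag{4}$$

**Step 2: narrowing the first layer.** Subtract from every layer its value at $x=0$ and rescale. This gives
$$f(x)=f(0)+\Lambda\,B_L\psi_{L-1}(\cdots B_2\psi_1(Wx)\cdots),$$
with centered $\psi_i$ and
$$W=\kappa W_1,\qquad B_i=\frac{W_i}{\|W_i\|_2},\qquad\Lambda=\frac1\kappa\prod_{i\ge2}\|W_i\|_2\le R .$$
The stable rank assumption gives $\|B_i\|_F^2\le R$ and $L-1\le R$. Absorb $f(0)$ into the loss. We may assume $\|W\|_F\le2\sqrt n$, since otherwise the claim is trivial.

Write the network as $\Upsilon(B_2\psi_1(Wx))$. The map $\Upsilon$ is $R$-Lipschitz, and $\Upsilon\circ B_2$ is 1-Lipschitz because $\kappa\ge\operatorname{Lip}(f_{\ge2})$.

Apply Lemma 7 to $B_2\psi_1(Wx)$ with $m$ neurons, so that $\eta\le R^{-5}$. Call the new matrices $\widehat B$ and $\widehat W$. By (4), the output changes by at most $C/R$ in $L^2(\mu)$.

Since $\widehat B\widehat B^\top\preceq B_2B_2^\top+R^{-4}I$, every $v$ admits a decomposition
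$$\widehat Bv=B_2a+R^{-2}e,\qquad\|a\|,\|e\|\le\|v\|.$$
The range of $\widehat B$ lies in that of $B_2$. Hence $\Upsilon\circ\widehat B$ is $(1+1/R)$-Lipschitz.

Divide $\widehat B$ by $1+1/R$, multiply $\widehat W$ by the same factor, and rescale the activations to preserve the function. The loss of the resulting network has the form $g(y,\widetilde Wx)$, where $g$ belongs to the class $\mathcal H$ of Lemma 8 and
$$\widetilde W\in\mathbb R^{m\times d},\qquad\|\widetilde W\|_F\le\kappa\|W_1\|_F+C\sqrt n/R\le3\sqrt n .$$

**Step 3: discretization.** Let $\mathcal W$ be a $(\sqrt n/R^2)$-net of the Frobenius ball of radius $3\sqrt n$ in $\mathbb R^{m\times d}$. Since $d\le Rn$, we can take $\log|\mathcal W|\le nR^{O(1)}$. By (4), rounding $\widetilde W$ to $\mathcal W$ changes the loss by at most $C/R$ in $L^1(\mu)$.

Next replace $g$ by a nearest member of the finite family $\mathcal G$ from Lemma 8. This also costs at most $C/R$, because (4) gives $\mu(\|Wx\|>R^2)\le C/R^2$ for $W\in\mathcal W$.

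It remains to prove, for all $g\in\mathcal G$ and $W\in\mathcal W$,
$$\Big|\frac1n\sum_ig(y_i,Wx_i)-\mathbb E\,g(y,Wx)\Big|\le\frac{\|W\|_F}{\sqrt n}+\frac CR .\tag{5}$$

Assign to each $W\in\mathcal W$ a *type* $(b,T,S)$ as follows.

- The number $b$ is $\|W\|_F$ rounded up to a multiple of $\sqrt n/R$.
- The map $T$ comes from a fixed net and is within $\sqrt n/R^2$, in Frobenius norm, of the restriction of $W$ to the signal subspace.
- With $\tau=1/(2m^2R^2)$, the matrix $S$ is obtained by rounding the entries of $W\Sigma W^\top$ to multiples of $\tau$ and adding $m\tau I$.

Then $S-W\Sigma W^\top$ is positive semidefinite with trace at most $R^{-2}$, and $\operatorname{tr}S\le10R$. There are $\exp(R^{O(1)})$ types.

**Step 4: comparison.** Fix a type and $g\in\mathcal G$. For each $W$ of this type let
$$A_W=\begin{pmatrix}\Sigma^{1/2}W^\top\\(S-W\Sigma W^\top)^{1/2}\end{pmatrix},$$
and let $\mathcal T$ be the set of these matrices. They all have Gram matrix $S$. Splitting $\Gamma$ into the corresponding blocks gives
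$$\langle\Gamma,A_WP\rangle\le b\,\|\Sigma^{1/2}\Gamma_1P^\top\|_F+R^{-1}\|\Gamma_2P^\top\|_F .$$
Since $\operatorname{tr}\Sigma\le1$, it follows that $w(\mathcal T)\le b+\sqrt m/R$.

Condition on all $(s_i,y_i)$. Put $\bar Z=[Z\ \ Z']$ and
$$\Phi(Y)=n^{-1/2}\sum_ig(y_i,Ts_i+Y_i),$$
where $Y_i$ is the $i$-th row of $Y$. This function is 1-Lipschitz. By the bound on $\|Z'\|_2$, the empirical average in (5) is within $C/R$ of $\Phi(\bar ZA_W)/\sqrt n$.

Apply Theorem 2 to $\Phi$ and to $-\Phi$. Its error term is at most $R^{O(1)}n^{3/8}$, which is below $\sqrt n/R$ if $c$ is small enough. Both maxima are $\sqrt{10R}$-Lipschitz in $\bar Z$. So, except with probability $2e^{-n/(20R^3)}$,
$$\max_{A\in\mathcal T}\big|\Phi(\bar ZA)-\mathbb E_G\Phi(GS^{1/2})\big|\le b+C\sqrt n/R .$$

Finally, $\mathbb E_G\Phi(GS^{1/2})/\sqrt n$ is an average of $n$ i.i.d. variables in $[0,2]$. Except with probability $2e^{-n/(2R^2)}$, it is within $1/R$ of its mean $\mathbb E\,g(y,Ts+\zeta)$, where $\zeta\sim\mathcal N(0,S)$ is independent of $(s,y)$. This mean is within $C/R$ of $\mathbb E\,g(y,Wx)$, because $\zeta$ can be realized as $W\xi$ plus independent noise of total variance at most $R^{-2}$.

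A union bound over the $\exp(R^{O(1)})$ choices of type and $g$ proves (5). For small enough $c$, the total failure probability is at most $Ce^{-\sqrt n}$. ∎

### A.2 Proof for the Comparison Inequality

By scaling, assume $\operatorname{tr}S=1$. By mollifying, assume that $\Phi$ is smooth with bounded derivatives. All functions below then grow at most exponentially, together with their derivatives, which justifies Gaussian integration by parts.

Put $h=\log|\mathcal T|$ and $w=w(\mathcal T)$. By (3), $w\le\sqrt{2h}$.

Each $\Phi(ZA)$ is 1-Lipschitz in $Z$ and has the law of $\Phi(GS^{1/2})$. So (3) bounds the expected maximum by $\mathbb E\Phi(GS^{1/2})+\sqrt{2h}$. This proves the theorem when $h\le m^3$.

Assume now that $h>m^3$, and set
$$\delta=(m^3/h)^{1/8}<1,\qquad\theta=\delta\sqrt h,\qquad\beta=\sqrt h/\delta,\qquad p=\delta/\sqrt m,\qquad\lambda=w+4\theta .$$
These parameters satisfy $\theta<\beta$ and
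$$\theta=(mh)^{3/8}=h/\beta=m^{3/2}\delta^{-3},\qquad\delta w\le\sqrt2\,\theta,\qquad\lambda/\theta\le6/\delta .\tag{6}$$

**The interpolation.** Take $Z,G,\Gamma$ independent. For $t\in[0,1]$ and $P\in\mathbb R^{m\times m}$, define
$$Y_t(A)=\sqrt t\,ZA+\sqrt{1-t}\,GS^{1/2},\qquad H(A)=\Phi(Y_t(A))+\langle\Gamma,AP\rangle,$$
$$F=\frac1\beta\log\sum_{A\in\mathcal T}e^{\beta H(A)},\qquad\Psi(t,P)=\frac1\theta\log\mathbb Ee^{\theta F}.$$

Let $\mathbb E_*$ denote expectation under the following law. The triple $(Z,G,\Gamma)$ has density $e^{\theta F}/\mathbb Ee^{\theta F}$ with respect to its Gaussian law. Given the triple, $A$ and $A'$ are independent draws from $\pi(A)=e^{\beta(H(A)-F)}$. Put $U=\nabla\Phi(Y_t(A))$ and $U'=\nabla\Phi(Y_t(A'))$. Both have Frobenius norm at most one.

The covariance of $Y_t(A)_{ia}$ and $Y_t(A')_{jb}$ has $t$-derivative $\mathbf 1_{i=j}(A^\top A'-S)_{ab}$, which vanishes for $A=A'$. For $A\ne A'$, the corresponding mixed derivative of $e^{\theta F}$ is
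$$-\theta(\beta-\theta)e^{\theta F}\pi(A)\pi(A')U_{ia}U'_{jb}.$$
The Gaussian interpolation formula therefore gives
$$\partial_t\Psi=\frac{\beta-\theta}2\,\mathbb E_*\langle S-A^\top A',\,U^\top U'\rangle .\tag{7}$$
In particular $|\partial_t\Psi|\le\beta$.

Write $S-A^\top A'=N-K$, where
$$N=\tfrac12(A-A')^\top(A-A')\succeq0,\qquad K=\tfrac12(A^\top A'-A'^\top A).$$
Since $N\succeq0$, we have $2\langle N,U^\top U'\rangle\le\langle N,U^\top U+U'^\top U'\rangle$. Put $Q=U^\top U$. By the symmetry between $A$ and $A'$,
$$\partial_t\Psi\le\frac{\beta-\theta}2\,\mathbb E_*\langle N,Q\rangle+\frac\beta2\,\mathbb E_*\|K\|_F .\tag{8}$$

We will also integrate by parts in $\Gamma$. The gradient of $\log(e^{\theta F}\pi(A))$ in $\Gamma$ is $\beta AP-(\beta-\theta)\sum_{A'}\pi(A')A'P$. Hence, for any bounded $m\times m$ matrix $M$ depending only on $(A,Z,G)$,
$$\mathbb E_*\langle A^\top\Gamma,M\rangle=\mathbb E_*\big\langle\big(\theta S+(\beta-\theta)(N-K)\big)P,\ M\big\rangle .\tag{9}$$

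**Choosing the field.** Define
$$\Theta(t)=\max_P\Big\{\Psi(t,P)-\frac\lambda2\|P-pI\|_F^2\Big\}.$$
We have
$$\Psi(t,0)\le\Psi(t,P)\le\Psi(t,0)+w\|P\|_F+\frac\theta2\|P\|_F^2 .\tag{10}$$
The first inequality is Jensen's inequality in $\Gamma$. For the second, the field increases $F$ by at most $\max_A\langle\Gamma,AP\rangle$, to which (3) applies.

If $\|P\|_F\ge4$, then $\|P-pI\|_F\ge\frac34\|P\|_F$, so the penalty exceeds $w\|P\|_F+\frac\theta2\|P\|_F^2$. Such a $P$ does worse than $pI$. Thus the maximum is attained, and every maximizer has $\|P\|_F\le4$.

For orthogonal $O$ we have $\Psi(t,PO)=\Psi(t,P)$. Replacing $P$ by $(PP^\top)^{1/2}$ therefore preserves $\Psi$ and $\|P\|_F$, and does not decrease the trace. So we may choose a symmetric positive semidefinite maximizer. Fix $t\in(0,1)$ and such a $P$.

Stationarity, (9) and $\mathbb E_*K=0$ give
$$\lambda(P-pI)=\mathbb E_*[A^\top\Gamma]=\big(\theta S+(\beta-\theta)\mathbb E_*N\big)P .$$
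The quadratic form of the right side is nonnegative on every eigenvector of $P$. Hence $P\succeq pI$.

**The symmetric term.** For any $\Delta\in\mathbb R^{m\times m}$, use Jensen's inequality under $\pi$, with $\theta<\beta$, and then the maximality of $P$:
$$\mathbb E_*e^{\theta\langle A^\top\Gamma,\Delta\rangle}\le e^{\theta(\Psi(t,P+\Delta)-\Psi(t,P))}\le e^{\theta\lambda\langle P-pI,\Delta\rangle+\theta\lambda\|\Delta\|_F^2/2}.$$
Thus each entry of $X=A^\top\Gamma-\lambda(P-pI)$ has mean zero and second moment at most $\lambda/\theta$. In particular $\mathbb E_*\|X\|_F\le m\sqrt{\lambda/\theta}$.

Take $M=QP^{-1}$ in (9). Since $\langle S,Q\rangle\ge0$ and $\langle K,Q\rangle=0$,
$$(\beta-\theta)\mathbb E_*\langle N,Q\rangle\le\mathbb E_*\langle A^\top\Gamma,QP^{-1}\rangle=\lambda\,\mathbb E_*\operatorname{tr}(Q-pQP^{-1})+\mathbb E_*\langle X,QP^{-1}\rangle .$$
Now $\operatorname{tr}Q\le1$, $\operatorname{tr}(QP^{-1})\ge0$ and $\|QP^{-1}\|_F\le1/p$. By (6),
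$$(\beta-\theta)\mathbb E_*\langle N,Q\rangle\le\lambda+\frac mp\sqrt{\lambda/\theta}\le\lambda+\sqrt6\,m^{3/2}\delta^{-3/2}\le w+8\theta .\tag{11}$$

**The antisymmetric term.** For $a<b$, let $J_{ab}$ be right multiplication by $e_ae_b^\top-e_be_a^\top$. This is an antisymmetric operator on $\mathbb R^{D\times m}$. For $v=AP$ and $v'=A'P$,
$$\sum_{a<b}\langle v,J_{ab}v'\rangle^2=2\|PKP\|_F^2,\qquad\sum_{a<b}\|J_{ab}v\|_F^2=(m-1)\|v\|_F^2\le16m .$$
Apply Lemma 6 in the variable $\Gamma$, integrate over $(Z,G)$, and sum over $a<b$. This yields $\beta\theta\,\mathbb E_*\|PKP\|_F^2\le16m$. Since $P\succeq pI$,
$$\frac\beta2\,\mathbb E_*\|K\|_F\le\frac{2}{p^2}\sqrt{\frac{m\beta}\theta}=2m^{3/2}\delta^{-3}=2\theta .\tag{12}$$

**The endpoints.** By (7), $\Theta$ is Lipschitz. If $P$ is a maximizer at $t$ and $t'<t$, then $\Theta(t)-\Theta(t')\le\Psi(t,P)-\Psi(t',P)$. So (8), (11) and (12) give
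$$\Theta'(t)\le w/2+6\theta\quad\text{for almost every }t .$$

At $t=1$, inequality (10) gives
$$\Theta(1)\ge\Psi(1,pI)\ge\Psi(1,0)\ge\mathbb E\max_A\Phi(ZA).$$
At $t=0$, inequality (3) gives $\Psi(0,0)\le\mathbb E\Phi(GS^{1/2})+h/\beta+\theta/2$. A maximizer satisfies $\|P\|_F\le4$ and $\|P\|_F\le\delta+\|P-pI\|_F$. Hence (10) and (6) give
$$\Theta(0)\le\Psi(0,0)+\delta w+\frac{w^2}{2\lambda}+8\theta\le\mathbb E\Phi(GS^{1/2})+\frac w2+11\theta .$$
Adding the bound on $\Theta'$ proves the theorem. ∎

### A.3 Proof for the Wasserstein Radius

Let $Z$ have rows $z_i$. The function
$$\Phi(Y)=\sqrt n\,\mathsf W_2\Big(\frac1n\sum_i\delta_{Y_i},\ \mathcal N(0,I_m)\Big)$$
is 1-Lipschitz. Since $m$ is fixed, convergence of empirical measures gives $\mathbb E\Phi(G)=o(\sqrt n)$.

Let $\mathcal T$ be a Frobenius $\varepsilon$-net of $\{V:V^\top V=I_m\}$ with $\log|\mathcal T|=O_{m,\varepsilon}(d)$. Cauchy–Schwarz gives $w(\mathcal T)\le\sqrt{md}$. By Theorem 2 and (3),
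$$\max_{V\in\mathcal T}\Phi(ZV)\le\sqrt{md}+o(\sqrt n)$$
with probability tending to one. Passing from the net to all $V$ costs at most $\varepsilon\|Z\|_2=O(\varepsilon\sqrt n)$. Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, let $V$ consist of the top $m$ right singular vectors of $Z$. By the Marchenko–Pastur law, the corresponding singular values are at least $(1-o(1))(\sqrt n+\sqrt d)$. Comparing second moments, the Wasserstein distance is at least
$$\|ZV\|_F/\sqrt n-\sqrt m\ge\sqrt{m/\alpha}-o(1).\qquad∎$$

### A.4 Proof for Optimality

**Proof for Case (a).** Put $z_i=\sqrt d\,x_i$ and $M=(nd)^{-1/2}\sum_iy_iz_iz_i^\top$. The theorem of Marchenko and Pastur (1967) allows weights of either sign. It shows that the empirical spectral distribution of $M$ converges in probability to a law whose Stieltjes transform $\sigma=\sigma(\omega)$ satisfies
$$\omega=-\frac1\sigma-\frac\sigma{1-\sigma^2/\alpha}.$$
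As $\alpha\to\infty$, these laws converge to the semicircle law on $[-2,2]$. Hence, for any $\delta>0$ and all large $\alpha$, a positive fraction of the eigenvalues of $M$ exceed $2-\delta$, with probability tending to one.

Let $m=\alpha^2$, let $V$ consist of the top $m$ eigenvectors of $M$, and set
$$f^*(x)=\sqrt{d/\alpha}\,\|V^\top x\|-\sqrt\alpha .$$
Write $f_i=f^*(x_i)=(\|V^\top z_i\|-\sqrt m)/\sqrt\alpha$.

For $\zeta\sim\mathcal N(0,I_m)$, we have $\mathbb E(\|\zeta\|-\sqrt m)^2\le\mathbb E(\|\zeta\|^2-m)^2/m=2$. Corollary 3 therefore gives
$$\Big(\frac1n\sum_if_i^2\Big)^{1/2}\le1+\sqrt{2/\alpha}+o(1).$$
Next, $\|V^\top z_i\|^2=m(1+f_i/\sqrt\alpha)^2$, and the choice of $V$ gives
$$\frac1n\sum_iy_i\|V^\top z_i\|^2\ge\frac{m(2-\delta)}{\sqrt\alpha}.$$
Expanding the square and using $\frac1n\sum_iy_i=o(1)$, we obtain $\frac2n\sum_iy_if_i\ge2-\delta-C/\sqrt\alpha$. Hence
$$\frac1n\sum_i(f_i-y_i)^2\le\delta+C/\sqrt\alpha .$$

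The matrix $\sqrt{d/\alpha}\,V^\top$ has squared Frobenius norm $\alpha d=n$, and composing it with an isometry preserves this. It remains to approximate the Euclidean norm on $\mathbb R^m$, to any fixed relative accuracy, by ReLU layers of spectral norm at most one. We do this in three steps.

1. *Half-spaces.* On a bounded set, one ReLU layer implements the projection onto a half-space through the origin. Rotate the normal to the first coordinate. Pass the other coordinates through by adding a large bias and subtracting it in the next layer. Only the biases depend on the bounded set.

2. *Absolute value.* Embed $t$ as $(t,0)$, and let $q\ge3$. For $j=1,\dots,q$, project onto the half-plane of polar angles in $[-\pi j/q,\ \pi-\pi j/q]$. The positive ray stays fixed. The negative ray is turned onto it and shrunk by the factor $\cos^q(\pi/q)$, which tends to one. The first coordinate thus approximates $|t|$.

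3. *The norm.* Use the folding of Ben-Tal and Nemirovski (2001). In the plane, apply $(a,b)\mapsto(a,|b|)$. Then, for $j=1,\dots,q$, rotate by $-\pi/2^j$ and fold again. This preserves the norm and leaves a polar angle of at most $\pi/2^q$, so the first coordinate approximates the planar norm. Combining the $m$ coordinates one at a time gives the norm on $\mathbb R^m$.

All these maps are 1-Lipschitz and fix the origin, so their errors add and can be made arbitrarily small. The architecture does not depend on $d$. Taking $\delta$ small and $\alpha$ large completes the proof.

**Proof for Case (b).** Let $k=\lceil3\log_2n\rceil$, and for $j\le k$ let
$$u_j(x)=(k^2\sqrt d\,x_j)_+-(k^2\sqrt d\,x_j-1)_+ .$$
The first layer, which computes these $2k$ ReLUs, has $\operatorname{srank}(W_1)=k$ and $\|W_1\|_F^2=2k^5d$.

With probability at least $1-1/k$, the vector $u(x_i)$ lies in $\{0,1\}^k$ and records the signs of the first $k$ coordinates of $x_i$. By Markov's inequality, this holds for all but $o(n)$ points with probability tending to one. The $n$ sign patterns are distinct with probability at least $1-1/n$.

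The second hidden layer computes $2^{-k/2}(\langle a,u\rangle-j)_+$ for all $a\in\{0,1\}^k$ and $0\le j<k$. Its weight matrix has norm $O(k)$.

On the integers $0\le q\le k$, the function $(-1)^q-1$ is a linear combination of the functions $(q-j)_+$ with coefficients of size at most $4$. So an affine map of norm at most $4\sqrt k$ produces
$$\chi(u)=2^{-k/2}\big((-1)^{\langle a,u\rangle}\big)_{a\in\{0,1\}^k}.$$
These vectors are orthonormal as $u$ ranges over $\{0,1\}^k$. Let $\Pi$ project onto the span of those that belong to the sign patterns of positively labelled points. Then
$$f=2^{1-k/2}\|\Pi\chi(u)\|_1-1$$
fits every point with $u(x_i)\in\{0,1\}^k$. The scaled $\ell_1$ norm takes one more hidden layer and a constant factor in the product of norms. Thus $\prod_{i\ge2}\|W_i\|_2=O(k^{3/2})$, and $\mathcal C(f)=O(dk^8)$. ∎

### A.5 Auxiliary Lemmas

**Lemma 6.** *Let $\mathcal V\subset\mathbb R^q$ be finite, let $a_v\in\mathbb R$ for $v\in\mathcal V$, and let $0<\theta\le\beta$. For a standard Gaussian $g\in\mathbb R^q$, put*
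$$F(g)=\frac1\beta\log\sum_{v\in\mathcal V}e^{\beta(a_v+\langle g,v\rangle)}.$$
*Given $g$, draw $v,v'$ independently with probabilities proportional to the summands. Then, for every antisymmetric matrix $J$,*
$$\beta\theta\,\mathbb E\big[e^{\theta F}\langle v,Jv'\rangle^2\big]\le2\,\mathbb E\big[e^{\theta F}\|Jv\|^2\big].$$

*Proof.* Let $\varphi$ be a smooth vector field that, with its derivatives, grows at most exponentially. Two Gaussian integrations by parts give the standard identity
$$\mathbb E\big(\langle g,\varphi\rangle-\operatorname{div}\varphi\big)^2=\mathbb E\|\varphi\|^2+\mathbb E\operatorname{tr}\big((D\varphi)^2\big).$$
Take $\varphi=J\nabla u$ with $u=e^{\theta F/2}$. The left side is nonnegative and $J^\top=-J$, so
$$\mathbb E\operatorname{tr}(\nabla^2u\,J\,\nabla^2u\,J^\top)\le\mathbb E\|J\nabla u\|^2 .\tag{13}$$
Let $\bar v$ and $\Omega$ be the mean and covariance of $v$ given $g$. Then
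$$\nabla u=\tfrac\theta2u\,\bar v,\qquad\nabla^2u=\tfrac\theta2u\big(\beta\Omega+\tfrac\theta2\bar v\bar v^\top\big).$$
Put $X_1=\operatorname{tr}(\Omega J\Omega J^\top)\ge0$ and $X_2=(J\bar v)^\top\Omega(J\bar v)\ge0$. Since $\bar v^\top J\bar v=0$, inequality (13) becomes
$$\mathbb E\big[e^{\theta F}(\beta^2X_1+\beta\theta X_2)\big]\le\mathbb E\big[e^{\theta F}\|J\bar v\|^2\big].$$
Finally, $\mathbb E[\langle v,Jv'\rangle^2\mid g]=X_1+2X_2$ and $\|J\bar v\|^2\le\mathbb E[\|Jv\|^2\mid g]$. The claim follows because $\beta^2\ge\beta\theta/2$. ∎

The next lemma is a version of the neuron sampling used by Hsu et al. (2021) and Shamir (2026).

**Lemma 7.** *Consider a map $z\mapsto B\psi(Vz)$ with centered $\psi$, and a probability measure $\mu$ with finite second moment. Let $m\ge1$ and $\eta=\sqrt{10/m}$. There is a map $z\mapsto\widehat B\widehat\psi(\widehat Vz)$, with $m$ neurons and centered $\widehat\psi$, such that the range of $\widehat B$ lies in that of $B$ and*
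$$\widehat V^\top\widehat V\preceq V^\top V+\eta\|V\|_F^2I,\qquad\|\widehat V\|_F^2\le(1+\eta)\|V\|_F^2,$$
$$\widehat B\widehat B^\top\preceq BB^\top+\eta\|B\|_F^2I,\qquad\|\widehat B\|_F^2\le(1+\eta)\|B\|_F^2,$$
$$\|\widehat B\widehat\psi(\widehat Vz)-B\psi(Vz)\|_{L^2(\mu)}\le\eta\|B\|_F\|Vz\|_{L^2(\mu)}.$$

*Proof.* We may assume $B,V\ne0$. Let $v_j$ be the rows of $V$ and $b_j$ the columns of $B$. Sample $m$ indices independently with probabilities
$$p_j=\frac{\|v_j\|^2}{2\|V\|_F^2}+\frac{\|b_j\|^2}{2\|B\|_F^2}.$$
With $c_j=(mp_j)^{-1/2}$, give a sampled neuron the row $c_jv_j$, the column $c_jb_j$ and the activation $c_j\psi_j(\cdot/c_j)$.

The two Gram matrices, their traces, and the output are then unbiased averages of $m$ independent terms. Th Gram matrix of $V$ (in Frobenius norm) and its trace each have mean squared error at most
$$\frac1m\sum_j\frac{\|v_j\|^4}{p_j}\le\frac2m\|V\|_F^4 .$$
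The same holds for $B$. The output at $z$ has mean squared error at most
$$\frac1m\sum_j\frac{\|b_j\|^2\langle v_j,z\rangle^2}{p_j}\le\frac2m\|B\|_F^2\|Vz\|^2 .$$
The five normalized squared errors therefore have expected sum at most $10/m=\eta^2$. Some outcome makes all five at most $\eta^2$. ∎

**Lemma 8.** *Let $R$ be large and $m=\lceil10R^{10}\rceil$. Let $\mathcal H$ be the class of functions $g(y,z)=\ell(y,F(z))$, where $\ell$ is a loss and $F:\mathbb R^m\to\mathbb R$ is a 1-Lipschitz function of the form*
$$F(z)=\Lambda\,B_L\psi_{L-1}(\cdots B_2\psi_1(z)\cdots),$$
*with centered $\psi_i$, $0\le\Lambda\le R$, $L-1\le R$, $\|B_i\|_2\le1$ and $\|B_i\|_F^2\le R$. There is $\mathcal G\subset\mathcal H$, with $\log|\mathcal G|\le R^{O(1)}$, that approximates every member of $\mathcal H$ within $C/R$ uniformly on $\{\pm1\}\times\{\|z\|\le R^2\}$.*

*Proof.* Let $\mathcal X$ be a $(1/R)$-net of this domain, with $\log|\mathcal X|\le R^{O(1)}$. Fix $g\in\mathcal H$ and a probability measure $\nu$ on $\mathcal X$.

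Apply Lemma 7 in turn to the hidden layers $2,\dots,L-1$, with $\lceil10R^{16}\rceil$ neurons each, so that $\eta\le R^{-8}$. Each matrix is modified at most twice. Throughout, squared Frobenius norms stay below $4R$ and squared spectral norms below $1+3R^{-7}$. Every product of spectral norms is therefore at most $2$. Each of the at most $R$ steps changes $F$ by at most $C\Lambda\eta R^{5/2}$ in $L^2(\nu)$, so the total change is below $1/R$.

The resulting function, including its loss, is specified by $R^{O(1)}$ numbers in $[-R,R]$ and $R^{O(1)}$ scalar 1-Lipschitz functions. These functions are needed only on intervals of length $R^{O(1)}$, and their values at zero are bounded. Rounding all of them to accuracy $R^{-O(1)}$ changes the output by at most $1/R$.

Thus there is one family $\mathcal G_0$ of $[0,2]$-valued functions, with $\log|\mathcal G_0|\le R^{O(1)}$, that approximates every $g\in\mathcal H$ within $2/R$ in $L^1(\nu)$, for every $\nu$.

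By the minimax theorem, for each $g$ there is a distribution on $\mathcal G_0$ whose expected absolute error is at most $2/R$ at every point of $\mathcal X$. By Hoeffding's inequality, some average of $O(R^2\log|\mathcal X|)$ draws from it is within $3/R$ of $g$ on all of $\mathcal X$.

There are $\exp(R^{O(1)})$ such averages. Members of $\mathcal H$ assigned to the same average differ by at most $6/R$ on $\mathcal X$. They are 1-Lipschitz in $z$, so they differ by at most $8/R$ on the whole domain. Let $\mathcal G$ contain one member of $\mathcal H$ for each average that occurs. ∎
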